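# Policy Covers in a Dimension-Free Number of Rounds: A Game-Theoretic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds are needed to construct a policy cover, that is, an exploration policy whose data serve every other policy. Standard constructions add one greedy policy per round, so their round count grows polynomially with the number of states or features. We treat the construction as a zero-sum game and apply entropy regularization to the *logarithms* of the values. With horizon $H$ and $A$ actions, $T$ policy evaluations then give a G-optimal design up to a factor $A^{H/T}$, in every dimension. The method also runs in an unknown MDP with general function approximation. There, $\lceil H\log A\rceil$ deployments suffice for reward-agnostic exploration, and the trade-off between deployments and samples is optimal up to polynomial factors and a constant in the exponent. Finally, the last iterate of a second algorithm maximizes the worst of $K$ coverage objectives to relative error $\epsilon$ in $\tilde O(H/\epsilon^2)$ rounds, however small the optimum is.

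## 1 Introduction

Many reinforcement learning (RL) algorithms first build an exploration policy and then learn from its data. That policy must serve many targets at once, such as all states or all feature directions. The usual construction rewards whatever is poorly covered, computes a greedy policy for this reward, and adds it to a mixture [1, 2, 11, 15, 18, 28].

The rounds of this construction are sequential, and each can be expensive. In a known model, a round is a pass of dynamic programming. In a clinic or a recommender system, it is the release of a new policy. Greedy constructions can need one round per target (Proposition 4.7).

For a single decision, polylogarithmically many rounds suffice [5, 16]. **Does this remain true under sequential, stochastic dynamics?** To our knowledge, the question has been open even for a known tabular model. Its learning form is the deployment complexity problem of Huang et al. [12]. Dimension-free deployment bounds are known for tabular and linear MDPs. For general function classes, the best bounds we know grow linearly with the eluder dimension [31].

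We answer the question affirmatively, starting from an idea of Byeon et al. [4]. They solve max-min multi-objective RL as a game between a mirror-descent learner and a regularized adversary who weights the objectives. Both updates have closed forms, and regularization lets many objectives advance together. Their guarantees are additive, whereas coverage is a ratio between possibly tiny probabilities. We therefore play their game on logarithms of values.

We make three contributions.

- We compute a $(1+\epsilon)$-approximate G-optimal exploration design with $O(H\log A/\epsilon)$ policy evaluations, regardless of dimension and scale.
- We show that $\lceil H\log A\rceil$ deployments suffice with general function approximation and no reachability assumption. For linear MDPs, the algorithm runs in polynomial time and uses $\tilde O(d^2H^8/\epsilon^2)$ episodes.
- We solve max-min coverage to relative error with a last-iterate guarantee. The round count is polylogarithmic in the number of objectives.

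## 2 Background

**Markov decision process.** The states form finite layers $S_1,\dots,S_H$ of arbitrary size, followed by a terminal layer on which values vanish. There are $A\ge2$ actions, the initial distribution is $\rho$, and $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$.

We write $x=(s,a)$, and $q^\pi(x)$ for the probability that a possibly history-dependent policy $\pi$ visits $x$. The optimal return for a reward $r$ is $J^*(r)=\max_\pi\langle q^\pi,r\rangle$. The uniform policy $\pi_{\rm u}$ satisfies $q^\pi\le A^Hq^{\pi_{\rm u}}$ for every $\pi$.

Let $\mathrm{GM}_t\,z_t=(\prod_{t=1}^Tz_t)^{1/T}$. For nonnegative numbers, Hölder's inequality gives
$$\sum_i\mathrm{GM}_t\,z_{t,i}\le \mathrm{GM}_t\sum_iz_{t,i}.\tag{1}$$

**Coverage criteria.** Objective $k\in[K]$ assigns a positive semidefinite $d_k\times d_k$ matrix $R_k(x)$ to each pair. For a $d\times d$ matrix, write $|X|=\det(X)^{1/d}$. Define
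$$\Sigma_k^\pi=\sum_xq^\pi(x)R_k(x),\qquad U_k^\pi=|\Sigma_k^\pi|.$$
We assume $\Sigma_k^{\pi_{\rm u}}\succ0$, since otherwise $U_k^\pi=0$ for every policy. For a positive probability vector $\nu$ and $\alpha>0$, let
$$G(\hat\pi)=\max_\pi\sum_k\frac{\nu_k}{d_k}\operatorname{tr}\big[(\Sigma_k^{\hat\pi})^{-1}\Sigma_k^\pi\big],\qquad W_\alpha(\pi)=\Big(\sum_k\nu_k(U_k^\pi)^{-\alpha}\Big)^{-1/\alpha}.$$

The **G-criterion** $G$ is to be minimized. It is at least $1$, as the choice $\pi=\hat\pi$ shows. The criterion $W_\alpha$ is to be maximized, and its limit $W_\infty=\min_kU_k$ is **max-min coverage**.

**Deployments and function classes.** A deployment runs one policy for a batch of episodes in an unknown MDP. In *reward-agnostic exploration*, a reward $r(x)\in[0,1]$, fixed independently of the data, is revealed after the last deployment. The learner must then return an $\epsilon$-optimal policy.

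Let $\mathcal F_h$ be a class of functions of the layer-$h$ pairs, and fix $\lambda\in(0,1]$. For a distribution $\mu$ on these pairs, define the sensitivity and the bonus
$$u(x;\mu)=\sup_{g\in\mathcal F_h-\mathcal F_h}\frac{g(x)^2}{\mathbb E_\mu g^2+\lambda},\qquad b(x;\mu)=\sqrt{\frac{\lambda u(x;\mu)}{1+\lambda u(x;\mu)}}.$$

**Assumption 2.1.** For every $h$ and every $V:S_{h+1}\to[0,1]$, we have $PV\in\mathcal F_h$. For some $D\ge1$, every $\mu$ satisfies $\mathbb E_{x\sim\mu}u(x;\mu)\le D$. Moreover, one of the following holds.

- **General class.** Each $\mathcal F_h$ is a compact set of $[0,1]$-valued functions and contains a sup-norm $\lambda/36$-cover of size at most $\mathcal N$. Set $\Gamma=\log(2\mathcal N)$.
- **Linear MDP [13].** $\mathcal F_h=\{\phi^\top\vartheta:\|\vartheta\|\le\sqrt d\}$, where $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|\le1$. Set $\Gamma=d\log(2d/\lambda)$.

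The closure condition follows Wang et al. [29]. The constant $D$ is a population version of their total sensitivity, which they bound by the eluder dimension up to logarithms. In the linear case the supremum is attained at $\|\vartheta\|=2\sqrt d$, so $u=\phi^\top(\mathbb E_\mu\phi\phi^\top+\frac{\lambda}{4d}I)^{-1}\phi$ and we may take $D=d$.

## 3 The Proposed Method

### 3.1 Coverage as a two-player zero-sum game

The Gibbs variational formula gives
$$\log W_\alpha(\pi)=\min_{\sigma\in\Delta^K}\Big\{\sum_k\sigma_k\log U_k^\pi+\alpha^{-1}\mathrm{KL}(\sigma\|\nu)\Big\}.$$
This is the entropy-regularized adversary of [4], acting on logarithms. We include $\alpha=0$ by forcing $\sigma=\nu$.

To give the learner an ordinary reward, we let the adversary announce *prices* $Y_k\succ0$. Put
$$r_Y(x)=\sum_k\operatorname{tr}[Y_kR_k(x)],\qquad\theta_k=\log(d_k|Y_k|).$$
The arithmetic-geometric mean inequality gives
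$$\operatorname{tr}(Y_k\Sigma)\ge e^{\theta_k}|\Sigma|\quad\text{for all }\Sigma\succeq0.\tag{2}$$
With $\mathcal H$ denoting Shannon entropy, define
$$\Psi_\alpha(\theta)=\max_{\sigma\in\Delta^K}\{\langle\sigma,\theta\rangle+\mathcal H(\sigma)-\alpha^{-1}\mathrm{KL}(\sigma\|\nu)\}.$$
Its maximizer, which is also its gradient, is
$$\sigma(\theta)=\operatorname{softmax}\Big(\frac{\alpha\theta+\log\nu}{1+\alpha}\Big).\tag{3}$$

The learner's payoff is $\log\langle q^\pi,r_Y\rangle-\Psi_\alpha(\theta)$, and its infimum over $Y$ is $\log W_\alpha(\pi)$. For $\alpha=0$, a best response of the adversary is
$$Y_k(\pi)=\frac{\nu_k}{d_k}(\Sigma_k^\pi)^{-1}.\tag{4}$$
Against it, the learner gains exactly $\log G(\pi)$ by deviating optimally. Thus $\log G$ is a Nash gap.

### 3.2 Regularizing the learner on a logarithmic scale

Coverage rewards are large where probabilities are small, so no common additive temperature suits all states. At each state we instead maximize
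$$\langle v,\log Q(s,\cdot)\rangle-\tau\,\mathrm{KL}(v\|\pi_{\rm ref}(\cdot|s))$$
over action distributions $v$. The solution $v\propto\pi_{\rm ref}Q^{1/\tau}$ does not change when $Q(s,\cdot)$ is rescaled. Our two algorithms use different reference policies.

### 3.3 The LOMEX algorithm: Logarithmic mirror descent for exploration

LOMEX takes $\tau=1$ and uses the current policy as the reference. Starting from $\pi_1=\pi_{\rm u}$, it sets
$$V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a),\qquad\pi_{t+1}(a|s)=\pi_t(a|s)\frac{Q_t(s,a)}{V_t(s)}.\tag{5}$$
The policy is left unchanged where $V_t(s)=0$. The output $\bar\pi$ is the uniform mixture of $\pi_1,\dots,\pi_T$.

With **exact evaluation**, $Q_t$ is the action-value function of $\pi_t$ for the reward $r_t=r_{Y(\pi_t)}$ given by (4).

With **sampled evaluation**, round $t$ is one deployment:

1. Run $\pi_t$ for $H$ batches of $n$ episodes. Let $\hat\mu_h$ be the empirical distribution of the layer-$h$ pairs in batch $h$. On layer $h$, set $\hat b_t=b(\cdot;\hat\mu_h)$.
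2. For $h=H,\dots,1$, regress $V_t(s')$ on $x$ by least squares over $\mathcal F_h$, using batch $h$. Clip the fit to $[0,1-h/H]$ and call it $\tilde f$. On this layer, set
$$Q_t=\hat b_t/H+\min\{1-h/H,\ \tilde f+2\hat b_t\}$$
and define $V_t$ by (5).
3. Update the policy by (5).

To collect data for the eventual reward, draw $Hn$ independent uniform indices from $[T]$ in advance. For each index equal to $t$, run one extra episode during deployment $t$ and set it aside.

When $r$ is revealed, split these episodes into $H$ batches in the order their indices were drawn. Run the same clipped regressions with $\hat Q=r/H+\tilde f$ and $\hat V=\max_a\hat Q$, and return the greedy policy.

### 3.4 The LORAX algorithm: Logarithmically regularized adversary for exploration

LORAX handles every $\alpha\ge0$ and returns its last iterate. It uses the uniform reference and $\tau=1/p$, where $p\ge2$. Given prices $Y$, the learner makes one backward pass:
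$$Q=r_Y+PV,\qquad V(s)=\Big(\frac1A\sum_aQ(s,a)^p\Big)^{1/p},\qquad\Phi(Y)=\langle\rho,V\rangle.\tag{6}$$
It then forms the action weights
$$\tilde\pi(a|s)=\frac1A\big(Q(s,a)/V(s)\big)^{p-1},\tag{7}$$
with $\tilde\pi=1/A$ where $V(s)=0$. Normalizing them gives a Markov policy $\pi_Y$. The usual forward recursion, run with the unnormalized weights, gives an occupancy $\tilde q$ and matrices $\tilde\Sigma_k=\sum_x\tilde q(x)R_k(x)$.

For a mixing parameter $\delta\in(0,1)$, the adversary computes
$$w=(1-\delta)\sigma(\theta)+\frac\delta K\mathbf 1,\qquad M_k=\frac{d_k}{w_k\Phi(Y)}Y_k^{1/2}\tilde\Sigma_kY_k^{1/2},$$
and updates
$$Y_k^+=Y_k^{1/2}M_k^{-1/p}Y_k^{1/2}.\tag{8}$$
The initial prices are $Y_{0,k}=(Kd_k\Sigma_k^{\pi_{\rm u}})^{-1}$.

The fixed points of (8) have $M_k=I$. An approximate fixed point already solves the original problem.

**Theorem 3.1.** Suppose $M_k\succeq(1-\delta)I$ for all $k$, and let $c=(1-\delta)^2A^{-H/p}$. If $\alpha=0$, then $G(\pi_Y)\le1/c$. If $\alpha>0$, then $W_\alpha(\pi_Y)\ge c\max_\pi W_\alpha(\pi)$.

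*Proof:* Appendix A.

## 4 Theoretical Analysis

**Convergence with exact policy evaluation.** The analysis of LOMEX rests on a multiplicative regret bound. It needs no upper bound on the rewards and allows optimistic evaluations.

**Theorem 4.1.** Let $r_1,\dots,r_T\ge0$ be arbitrary, possibly adaptive, rewards. Suppose $\pi_t$ and $V_t$ follow (5) with $Q_t\ge r_t+PV_t$. Then
$$J^*(\mathrm{GM}_t\,r_t)\le A^{H/T}\,\mathrm{GM}_t\langle\rho,V_t\rangle.$$

*Proof:* Appendix B.

The left side ranges over all policies, while the right side involves only the policies that were played. This is why on-policy data will suffice.

**Corollary 4.2.** With exact evaluation, $G(\bar\pi)\le A^{H/T}$. In particular, $T=\lceil H\log A/\log(1+\epsilon)\rceil$ rounds give $G(\bar\pi)\le1+\epsilon$.

**Convergence with sampled policy evaluation.** We next consider an unknown MDP.

**Theorem 4.3.** Under Assumption 2.1, let $\xi\in(0,1)$ and $n=\lceil C\Gamma\lambda^{-1}\log(4TH/\xi)\rceil$, where $C$ is a sufficiently large absolute constant. LOMEX uses $T$ deployments and $(T+1)Hn$ episodes. With probability at least $1-\xi$, its output $\hat\pi$ satisfies
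$$J^*(r)-\langle q^{\hat\pi},r\rangle\le50H^3A^{H/T}\sqrt{\lambda D}.$$

*Proof:* Appendix C.

**Corollary 4.4.** Let $\epsilon\le1$, and let Assumption 2.1 hold at $\lambda=\epsilon^2/(2500H^6A^{2H/T}D)$. Then $T$ deployments and
$$O\big(TA^{2H/T}H^7D\Gamma\epsilon^{-2}\log(4TH/\xi)\big)$$
episodes suffice for reward-agnostic exploration. For $T=\lceil H\log A\rceil$, the factor $A^{2H/T}$ is at most $e^2$. A linear MDP then needs $\tilde O(d^2H^8/\epsilon^2)$ episodes and time polynomial in $d,H,A,1/\epsilon$ and $\log(1/\xi)$.

**Last-iterate convergence.** For LORAX, let $L=H\log A+\log K$, and measure the distance to a fixed point by
$$\mathcal R(Y)=\sum_k\frac{w_k}{d_k}\operatorname{tr}(M_k-I-\log M_k).$$

**Theorem 4.5.** For all $p\ge2$, $\alpha\ge0$ and $\delta\in(0,1)$,
$$\mathcal R(Y_t)\le pL\Big(1-\frac1{p(1+\alpha)}\Big)^t.$$

*Proof:* Appendix D.

**Corollary 4.6.** Let $\epsilon\le1/3$, $\delta=\epsilon/4$, $p=4H\log A/\epsilon$ and $d=\max_kd_k$. For every
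$$t\ge(1+\alpha)\,p\,\log(128KdpL/\epsilon^3),$$
the policy $\pi_{Y_t}$ has the following guarantees.

1. If $\alpha=0$, then $G\le1+\epsilon$.
2. If $\alpha>0$, then $W_\alpha$ is at least $1-\epsilon$ times its maximum.
3. If $\nu$ is uniform and $\alpha=4\log(2K)/\epsilon$, then $\min_kU_k$ is at least $1-\epsilon$ times its maximum. This takes $\tilde O(H/\epsilon^2)$ rounds.

**Lower bounds.** The next statement separates our methods from greedy constructions and shows that a factor $A^{\Theta(H/T)}$ is necessary. Its second part is the combination-lock argument of [12, 22], restated for comparison.

**Proposition 4.7.**

1. For every $K=2^m\ge2$, there is an MDP with $A=2$, $H=2m$ and $K$ scalar objectives with the following property. Every mixture of $\pi_{\rm u}$ and fewer than $K$ deterministic policies has $G\ge K$ for uniform $\nu$. It also achieves at most $1/K$ of the optimal max-min coverage.
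2. Let $H\ge3$. Suppose an algorithm uses $T$ deployments and returns a $1/4$-optimal policy with probability $3/4$ in every linear MDP of dimension $2A$. Then it needs more than $\frac14A^{\lfloor(H-3)/T\rfloor}$ episodes.

*Proof:* Appendix E.

On the first instance, LOMEX reaches $G\le2$ in $2\log_2K$ rounds.

## 5 Related Works

**Max-min RL.** Park et al. [19] use policy entropy to recover a max-min policy from a weight vector. Byeon et al. [4] also regularize the adversary and prove last-iterate convergence when that regularization is large enough. We take the game formulation, the two-sided regularization and the closed-form updates from these works. On the logarithmic scale, Theorem 4.5 needs no condition linking the regularization to the size of the rewards.

**Exploration design.** Frank–Wolfe methods underlie maximum-entropy exploration [11], active estimation [26] and experiment design in MDPs [15, 18, 28]. Al-Marjani et al. [1] treat coverage as a game with an optimistic best-response learner. For contextual bandits, Ruan et al. [23] mix many policies whose probabilities are powers of a quadratic form. LORAX uses a single policy of this kind, extended by dynamic programming. Power-mean backups also appear in tree search [8].

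**Deployment efficiency.** For linear MDPs, Huang et al. [12] and Qiao and Wang [21] obtain $H$ deployments under reachability conditions. Zhang et al. [30] remove those conditions, at the price of a sample bound of much higher polynomial degree than ours. For general classes, low-switching algorithms [14, 31] use a number of policies that grows at least linearly with the eluder dimension.

**Multiplicative algorithms.** Update (5) is reward-weighted regression [20], whose convergence for a fixed reward was proved in [25]. With one state, LOMEX is the multiplicative design algorithm [24], and Corollary 4.2 reduces to the telescoping and log-convexity argument of Cohen et al. [5]. Theorem 4.1 carries that argument through stochastic transitions and optimistic evaluation. With one state and one objective, the fixed points of LORAX correspond to Lewis weights [6]. Our potential function for LORAX is inspired by [7].

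**Positive linear programs.** Explicit packing and covering programs can be solved in polylogarithmically many rounds [16, 17], and [9] determines their deterministic oracle complexity up to a logarithm. Related results hold for flows along short paths [3]. These results do not cover MDPs: the flow equations have coefficients of both signs, and the formulation over deterministic policies has $A^{|S|}$ columns.

## 6 Applications and Complexity Comparison

**Feature coverage.** With $K=1$ and $R_1=\phi\phi^\top$, Corollary 4.2 gives
$$\max_\pi\mathbb E_\pi\sum_h\phi(x_h)^\top(\Sigma^{\bar\pi})^{-1}\phi(x_h)\le(1+\epsilon)d.$$

**Tabular coverage.** Let the objectives be the indicators of the reachable pairs in one layer. If $q^\pi\le C_{\rm cov}\nu$ there for every $\pi$, then
$$\max_\pi\sum_x q^\pi(x)^2/q^{\bar\pi}(x)\le(1+\epsilon)C_{\rm cov}.$$
This bounds the $L_1$-coverage objective of [2]. Dividing each indicator by a required visit count and applying Corollary 4.6 solves the planning problem of active coverage [1].

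| Task | Best earlier bound known to us | This paper |
|---|---|---|
| G-optimal design | Rounds at least linear in the dimension [15, 28] | $O(H\log A/\epsilon)$ rounds |
| Max-min coverage, relative error | $O(K(\epsilon^{-2}+\log K))$ oracle calls [10] | $\tilde O(H/\epsilon^2)$ rounds |
| Unknown MDP, general class | $\tilde O(H\cdot\text{eluder dimension})$ policies [31] | $\lceil H\log A\rceil$ deployments |

With scalar objectives and a known model, a round of either algorithm takes time linear in the input size.

## 7 Conclusion

Playing a regularized learner–adversary game on logarithms of values removes the polynomial dependence on dimension from the number of exploration rounds. This holds for G-optimal design, for max-min coverage, and for learning with general function approximation. Appendix F lists what remains open.

## Appendix A: Proof of Theorem 3.1

For any reward $r\ge0$, let $\Phi[r]$, $\tilde q$ and $\pi_r$ be the result of (6) and (7) with $r$ in place of $r_Y$.

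**Lemma A.1.** For nonnegative functions $r,r',z$ on pairs:

(a) $\tilde q\le q^{\pi_r}$.

(b) $\max\{\langle q^{\pi_{\rm u}},r\rangle,\ A^{-H/p}J^*(r)\}\le\Phi[r]\le J^*(r)$.

(c) $\langle\tilde q,r'\rangle\le\Phi[r']$, with equality for $r'=r$.

(d) $\Phi[rz]^p\le\Phi[r]^{p-1}\langle\tilde q,rz^p\rangle$.

*Proof.* (a) Power means increase with their order, so $\sum_a\tilde\pi(a|s)\le1$. Hence $\tilde\pi\le\pi_r$, and forward induction gives the claim.

(b) The value $V(s)$ is at least the average of $Q(s,\cdot)$. It also lies between $A^{-1/p}\max_aQ(s,a)$ and $\max_aQ(s,a)$. Backward induction gives the claim.

For (c) and (d), associate with a reward $f$ the recursion
$$E_f(s,a)=f(s,a)+(PE_f)(s,a),\qquad E_f(s)=\sum_a\tilde\pi(a|s)E_f(s,a).$$
Then $\langle\tilde q,f\rangle=\langle\rho,E_f\rangle$. Let $Q',V'$ solve (6) for the reward $r'$.

(c) Hölder's inequality gives $\sum_a\tilde\pi(a|s)Q'(s,a)\le V'(s)$, with equality if $Q'=Q$. Induction gives $E_{r'}\le V'$ and $E_r=V$ on states.

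(d) Let $r'=rz$ and $f=rz^p$. We show that $V'(s)^p\le V(s)^{p-1}E_f(s)$. If this holds on the next layer, Hölder's inequality gives, at each pair,
$$Q'\le r^{1-1/p}f^{1/p}+P\big(V^{1-1/p}E_f^{1/p}\big)\le Q^{1-1/p}E_f^{1/p}.$$
Therefore
$$V'(s)^p\le\frac1A\sum_aQ(s,a)^{p-1}E_f(s,a)=V(s)^{p-1}E_f(s).$$
One more application of Hölder's inequality, under $\rho$, finishes the proof. ∎

The update (8) is well defined. If $x$ is reachable and $R_k(x)\ne0$, then $r_Y(x)>0$. So $Q>0$ along every path to $x$, and $\tilde q(x)>0$. It follows that $\tilde\Sigma_k\succ0$.

**Proof of the theorem.** Put $J=J^*(r_Y)$. The hypothesis, the bound $w\ge(1-\delta)\sigma$, and Lemma A.1(a,b) give
$$\Sigma_k^{\pi_Y}\succeq\tilde\Sigma_k\succeq\frac{cJ\sigma_k}{d_k}Y_k^{-1}.\tag{9}$$

If $\alpha=0$, then $\sigma=\nu$. Inverting (9) gives $G(\pi_Y)\le\max_\pi\sum_k\operatorname{tr}(Y_k\Sigma_k^\pi)/(cJ)=1/c$.

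If $\alpha>0$, then (3) gives $e^{\theta_k}=Z\sigma_k(\sigma_k/\nu_k)^{1/\alpha}$ for a common constant $Z$. Taking determinants in (9) gives $U_k^{\pi_Y}\ge(cJ/Z)(\nu_k/\sigma_k)^{1/\alpha}$, so $W_\alpha(\pi_Y)\ge cJ/Z$. For any $\pi$, (2) gives
$$\frac JZ\ge\sum_k\sigma_k(\sigma_k/\nu_k)^{1/\alpha}U_k^\pi\ge W_\alpha(\pi).$$
The last step compares the $\sigma$-weighted power means of orders $1$ and $-\alpha$. ∎

## Appendix B: Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** Write $\bar r,\bar Q,\bar V$ for pointwise geometric means over $t$. The identity $\pi_{t+1}V_t=\pi_tQ_t$ holds at every pair, including where $V_t=0$. Induction on $t$ gives
$$\pi_{T+1}(a|s)\prod_tV_t(s)=\frac1A\prod_tQ_t(s,a).$$
Hence $\bar Q(s,a)\le A^{1/T}\bar V(s)$. By (1),
$$\bar r+P\bar V\le\mathrm{GM}_t(r_t+PV_t)\le\bar Q.$$

Let $Q^*,V^*$ be the optimal values for $\bar r$. Suppose $V^*\le A^{(H-h)/T}\bar V$ on layer $h+1$, which is trivial for $h=H$. Then on layer $h$,
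$$Q^*\le A^{(H-h)/T}(\bar r+P\bar V)\le A^{(H-h+1)/T}\bar V.$$
By induction, $J^*(\bar r)\le A^{H/T}\langle\rho,\bar V\rangle$. Applying (1) under $\rho$ completes the proof. ∎

**Corollary 4.2.** Consider a reachable pair at which some $R_k$ is nonzero. Its reward $r_t$ is positive, so (5) preserves positive probability along every path to it. By induction, every $\Sigma_k^{\pi_t}$ is invertible.

For $v\ne0$, the function
$$\Sigma\mapsto\frac1{v^\top\Sigma^{-1}v}=\min_{\vartheta:\,v^\top\vartheta=1}\vartheta^\top\Sigma\vartheta$$
is concave. Since $\Sigma_k^{\bar\pi}$ is the average of the $\Sigma_k^{\pi_t}$, the arithmetic-geometric mean inequality gives
$$v^\top(\Sigma_k^{\bar\pi})^{-1}v\le\mathrm{GM}_t\,v^\top(\Sigma_k^{\pi_t})^{-1}v.$$
Split each $R_k(x)$ into rank-one terms and apply (1). This gives $r_{Y(\bar\pi)}\le\mathrm{GM}_t\,r_t$.

Finally, $\langle\rho,V_t\rangle=\sum_k\nu_k=1$. Theorem 4.1 therefore gives $G(\bar\pi)=J^*(r_{Y(\bar\pi)})\le A^{H/T}$. ∎

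## Appendix C: Proofs of Theorem 4.3 and Corollary 4.4

**Lemma C.1.** Fix a layer $h$, a distribution $\mu$ on its pairs, and $V:S_{h+1}\to[0,1-h/H]$. Draw $n$ independent transitions with $x\sim\mu$, and let $\tilde f$ be the clipped least-squares fit. Write $b=b(\cdot;\mu)$ and $\hat b=b(\cdot;\hat\mu)$. With probability at least $1-\xi/(2TH)$, the following hold at every pair:
$$\hat b\le\sqrt2\,b,\qquad b\le\sqrt{3/2}\,\hat b,\qquad|\tilde f-PV|\le2\hat b.$$

*Proof.* **Norm comparison.** We first show that
$$|\mathbb E_{\hat\mu}g^2-\mathbb E_\mu g^2|\le\tfrac12(\mathbb E_\mu g^2+\lambda)\quad\text{for all }g\in\mathcal F_h-\mathcal F_h.\tag{10}$$

For a general class, $g^2\in[0,1]$ has variance at most its mean. By Bernstein's inequality, a deviation above $\frac14(\mathbb E_\mu g^2+\lambda)$ has probability at most $2e^{-n\lambda/35}$. Take a union bound over the $\mathcal N^2$ differences of cover elements. Passing to an arbitrary $g$ changes $g^2$ by at most $\lambda/9$ pointwise. This adds at most $\lambda/4$ to the bound and gives (10).

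For a linear MDP, we use the matrix Chernoff bound [27]. If i.i.d. $d\times d$ matrices satisfy $0\preceq X_i\preceq BI$ and have mean $I$, then their average lies between $\frac12I$ and $\frac32I$ except with probability $2de^{-n/(12B)}$. Apply it with
$$X_i=\Lambda^{-1/2}\big(\phi_i\phi_i^\top+\tfrac\lambda{4d}I\big)\Lambda^{-1/2},\qquad\Lambda=\mathbb E_\mu\phi\phi^\top+\tfrac\lambda{4d}I,\qquad B=5d/\lambda.$$
Differences of parameters have squared norm at most $4d$, so (10) follows.

By (10), $u(\cdot;\hat\mu)\le2u(\cdot;\mu)$ and $u(\cdot;\mu)\le\frac32u(\cdot;\hat\mu)$. The map $z\mapsto z/(1+z)$ is increasing, concave and zero at zero. This proves the first two claims.

**Regression.** Let $f^*=PV$, let $\hat f$ be the unclipped fit, and let $\hat\ell$ be the empirical mean squared loss. In the linear case, use a sup-norm cover of radius $\lambda/(36\sqrt d)$ and size at most $(1+72d/\lambda)^d$. In either case, moving $f$ to its nearest cover element changes $\hat\ell(f)$ and $(f-f^*)^2$ by at most $\lambda/9$.

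Given the inputs, the label noises $\zeta_i$ are independent, centered, and lie in intervals of length one. For a fixed $g=f-f^*$, Hoeffding's lemma gives
$$\mathbb E\exp\sum_i\big(2\zeta_ig(x_i)-\tfrac12g(x_i)^2\big)\le1.$$
Hence each cover element satisfies
$$\hat\ell(f)-\hat\ell(f^*)\ge\tfrac12\mathbb E_{\hat\mu}(f-f^*)^2-\lambda/4,$$
except with probability $e^{-n\lambda/4}$. Apply this to the cover element nearest $\hat f$, and use $\hat\ell(\hat f)\le\hat\ell(f^*)$. We obtain
$$\mathbb E_{\hat\mu}(\hat f-f^*)^2\le2(\lambda/4+\lambda/9)+\lambda/9\le\lambda.$$

Put $z=\lambda u(x;\hat\mu)$. The definition of $u$ gives $(\hat f-f^*)^2(x)\le2z$. After clipping, the squared error is at most $\min\{1,2z\}\le3z/(1+z)=3\hat b(x)^2$.

For a large enough $C$, the failure probabilities sum to at most $\xi/(2TH)$. ∎

**Theorem 4.3.** In round $t$, the target of the layer-$h$ regression depends only on $\pi_t$ and on the batches for later layers. Conditional on these, batch $h$ is i.i.d., so Lemma C.1 applies.

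The episodes set aside never affect a deployed policy. Conditional on $\pi_1,\dots,\pi_T$, they are i.i.d. episodes of $\bar\pi$. The lemma therefore also applies to the final regressions. With probability at least $1-\xi$, it holds for all $(T+1)H$ regressions, and we work on this event.

Put $r_t=\hat b_t/H$. By construction, $0\le V_t\le1-h/H$ on layer $h+1$. Lemma C.1 gives
$$r_t+PV_t\le Q_t\le PV_t+5\hat b_t.$$
Write $b^\pi$ for the bonus computed on each layer from the distribution $q^\pi$. By Jensen's inequality and Assumption 2.1, $\langle q^\pi,b^\pi\rangle\le H\sqrt{\lambda D}$. Unrolling the upper bound along $\pi_t$ therefore gives
$$\langle\rho,V_t\rangle\le5\langle q^{\pi_t},\hat b_t\rangle\le5\sqrt2\,H\sqrt{\lambda D}.$$

Fix a pair $x$. Either $b(x;\mu)=0$ for all $\mu$, or
$$b(x;\mu)^{-2}=1+\inf_{g:\,g(x)\ne0}\frac{\mathbb E_\mu g^2+\lambda}{\lambda g(x)^2}$$
is concave in $\mu$. As in Appendix B, it follows that
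$$b^{\bar\pi}\le\mathrm{GM}_t\,b^{\pi_t}\le\sqrt{3/2}\,H\,\mathrm{GM}_t\,r_t.$$
Theorem 4.1 now yields the coverage guarantee
$$J^*(b^{\bar\pi})\le5\sqrt3\,H^2A^{H/T}\sqrt{\lambda D}.\tag{11}$$

Let $e=\hat Q-r/H-P\hat V$ be the Bellman error of the final regressions. By Lemma C.1, $|e|\le2\sqrt2\,b^{\bar\pi}$. Telescoping gives $\langle\rho,\hat V\rangle\ge\langle q^\pi,r/H+e\rangle$ for every $\pi$, with equality for the greedy policy $\hat\pi$. Hence
$$J^*(r)-\langle q^{\hat\pi},r\rangle\le2HJ^*(|e|)\le20\sqrt6\,H^3A^{H/T}\sqrt{\lambda D},$$
where the last step uses (11). Since $20\sqrt6<50$, the theorem follows. ∎

**Corollary 4.4.** The sample bounds follow by substitution. In a linear MDP, the bonus has the closed form given in Section 2, and each regression is least squares over a Euclidean ball. The policy at any visited state is computed from the stored $Q_t$ by (5). No step enumerates the states. ∎

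## Appendix D: Proofs of Theorem 4.5 and Corollary 4.6

Define
$$\Psi(\theta)=(1-\delta)\Psi_\alpha(\theta)+\frac\delta K\sum_k\theta_k,\qquad F(Y)=\log\Phi(Y)-\Psi(\theta).$$
The function $\Psi$ is convex with gradient $w$, and $F$ is invariant under scaling $Y$.

On the set $\langle q^{\pi_{\rm u}},r_Y\rangle=1$, the prices are bounded and $\Phi\ge1$. There, $F\to\infty$ whenever some $\det Y_k\to0$, because $\delta>0$. So $F$ has a positive definite minimizer $Y^*$. We mark its associated quantities with a star.

### D.1 The effect of one update

Let $X_k=M_k^{-1/p}$. Where $r_Y(x)>0$, put
$$z(x)=\frac{r_{Y^+}(x)}{r_Y(x)},\qquad B_k=\frac{Y_k^{1/2}R_k(x)Y_k^{1/2}}{r_Y(x)}.$$
Elsewhere both rewards vanish, and we set $z=1$.

We have $\sum_k\operatorname{tr}B_k=1$ and $z=\sum_k\operatorname{tr}(X_kB_k)$. Thus $z$ is a convex combination of eigenvalues of the $X_k$, and Jensen's inequality gives $z^p\le\sum_k\operatorname{tr}(X_k^pB_k)$. Summing over pairs,
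$$\langle\tilde q,r_Yz^p\rangle\le\Phi(Y)\sum_k\frac{w_k}{d_k}\operatorname{tr}(M_k^{-1}M_k)=\Phi(Y).$$
Lemma A.1(d) and the determinant of (8) now give
$$\Phi(Y^+)\le\Phi(Y),\qquad\theta_k^+=\theta_k-\tfrac1p\log|M_k|.\tag{12}$$

By Lemma A.1(c), $\sum_k\frac{w_k}{d_k}\operatorname{tr}M_k=1$, so $\mathcal R(Y)=-\sum_kw_k\log|M_k|$. Convexity of $\Psi$ and (12) imply
$$F(Y^+)\le F(Y)-\mathcal R(Y)/p.\tag{13}$$

### D.2 A contracting potential

Let
$$\mathcal E(Y)=\log\frac{\Phi(Y)}{\Phi(Y^*)}-\langle w^*,\theta-\theta^*\rangle=\big(F(Y)-F(Y^*)\big)+\mathcal B,$$
where $\mathcal B=\Psi(\theta)-\Psi(\theta^*)-\langle w^*,\theta-\theta^*\rangle$. Both summands are nonnegative.

For $\alpha>0$, the Gibbs formula gives $\mathcal B=(1-\delta)(1+1/\alpha)\mathrm{KL}(\sigma^*\|\sigma)$. Joint convexity of KL gives $\mathrm{KL}(w^*\|w)\le(1-\delta)\mathrm{KL}(\sigma^*\|\sigma)$. Therefore
$$\mathrm{KL}(w^*\|w)\le\frac\alpha{1+\alpha}\mathcal E(Y).\tag{14}$$
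This also holds for $\alpha=0$, where $w=w^*$.

Next, Lemma A.1(c) and (2) give
$$\Phi(Y^*)\ge\sum_k\operatorname{tr}(Y_k^*\tilde\Sigma_k)\ge\Phi(Y)\sum_ke^{\theta_k^*-\theta_k}w_k|M_k|.$$
Take logarithms and apply Jensen's inequality with weights $w^*$. This gives
$$\sum_kw_k^*\log|M_k|\le\mathrm{KL}(w^*\|w)-\mathcal E(Y)\le-\frac{\mathcal E(Y)}{1+\alpha},$$
where the last step is (14). By (12),
$$\mathcal E(Y^+)\le\mathcal E(Y)+\frac1p\sum_kw_k^*\log|M_k|\le\Big(1-\frac1{p(1+\alpha)}\Big)\mathcal E(Y).$$

### D.3 Initialization and conclusion

Since $\langle q^{\pi_{\rm u}},r_{Y_0}\rangle=1$, Lemma A.1(b) gives $\Phi(Y_0)\le A^H$. Together with (2), it also gives
$$\Phi(Y^*)\ge\sum_ke^{\theta_k^*}U_k^{\pi_{\rm u}}=\frac1K\sum_ke^{\theta_k^*-\theta_{0,k}}\ge\frac1Ke^{\langle w^*,\theta^*-\theta_0\rangle}.$$
Hence $\mathcal E(Y_0)\le L$. By (13), $\mathcal R(Y_t)\le p\big(F(Y_t)-F(Y^*)\big)\le p\,\mathcal E(Y_t)$. This proves Theorem 4.5. ∎

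**Corollary 4.6.** For the stated $t$, we have $\mathcal R(Y_t)\le\delta^3/(2Kd)$. An eigenvalue $m<1-\delta$ of $M_k$ would contribute
$$\frac{w_k}{d_k}(m-1-\log m)>\frac\delta{Kd}\cdot\frac{\delta^2}2,$$
and every other contribution is nonnegative. So no such eigenvalue exists, and Theorem 3.1 applies with $c\ge(1-\epsilon/4)^3\ge1/(1+\epsilon)$. This proves the first two claims.

For uniform $\nu$, we have $\min_kU_k\le W_\alpha\le K^{1/\alpha}\min_kU_k$. The third claim follows from $cK^{-1/\alpha}\ge(1-\epsilon/4)^4\ge1-\epsilon$. ∎

## Appendix E: Proof of Proposition 4.7

**Part 1.** Take a deterministic chain of $m$ steps, in which one action continues and the other leads to a dead end. Follow it by a binary tree of depth $m$, and let the objectives be the indicators of its $K$ leaves.

A deterministic policy reaches at most one leaf, and $\pi_{\rm u}$ reaches each with probability $K^{-2}$. So the mixture reaches some leaf with probability at most $K^{-2}$. The policy that goes to this leaf shows that $G\ge K$. The optimal max-min coverage is $1/K$.

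**Part 2.** Each layer has an "on" state and an "off" state, and one-hot features make the MDP linear with dimension $2A$. The process starts on. It stays on at step $h$ exactly when it plays a secret action $a_h^*$, and otherwise remains off from then on. Being on at layer $H$ gives reward $1$. Draw $a_1^*,\dots,a_{H-1}^*$ independently and uniformly.

Let $m=\lfloor(H-3)/T\rfloor$, and suppose the algorithm uses at most $A^m/4$ episodes. Couple its run with a modified run in which every episode of deployment $t$ is forced off by the transition at step $tm$.

In the modified run, the data before deployment $t$ are independent of the secrets after step $(t-1)m$. Each episode of that deployment therefore plays the first $tm$ secrets with probability at most $A^{-m}$. The two runs differ only if this happens, which has probability at most $1/4$.

The output of the modified run is independent of the last two secrets, so its expected return is at most $1/4$. The true expected return is thus at most $1/2$. The assumed guarantee would make it at least $9/16$, a contradiction. ∎

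## Appendix F: Limitations

Our deployment bound contains a factor $\log A$ that the linear results [12, 21, 30] avoid. With exactly $H$ deployments, our sample bound grows by a factor $A^2$. We do not claim that the power of $H$ in the sample bound, or the dependence on $\epsilon$ in the round bounds, is optimal.

For general classes, we assume closure under all bounded value functions, and computation requires oracles for regression and sensitivity. Theorem 4.3 concerns a reward fixed independently of the data, so several rewards require a union bound. LORAX is analyzed only with exact passes, and its proof does not extend to relative upper bounds on costs. We report no experiments.
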